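\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{proposition*}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\Qp}{\mathbb{Q}_p}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\ind}[1]{\{#1\}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\M}{M}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Comp}{Comp}
\DeclareMathOperator{\vol}{vol}

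\newcommand{\theoremA}{
Let $K=\Fq((\pi))$, let $n\ge p$, and let $k:=\lfloor n/p\rfloor$.
\begin{enumerate}[(a)]
\item The least cost of a program for \textup{(E)} lies between $kN-O(n\log n)$ and $kN+n^{O(1)}\log N$.
\item The least cost of a program for \textup{(S)} lies between $kN/p-O(n^2\log n)$ and $kN+n^{O(1)}\log N$.
\item If \textup{(E)} is restricted to matrices whose $n$ eigenvalues are pairwise distinct modulo $\pi^N$, the least cost is $N+O_n(\log N)$.
\end{enumerate}
}
\newcommand{\theoremB}{
Let $K$ be any non-archimedean local field. Set $w:=\min(e,N)$ if $n\ge p$, and $w:=0$ if $n<p$. For each of \textup{(E)} and \textup{(S)}, the least length of a program lies between
\[
\max(\log N,\ w/p)-O(\log n)\qquad\text{and}\qquad n^{O(1)}(\log N+w).
\]
The lower bound also holds for \textup{(B)}. If $n\le q$, the lower bound $\log N-O(\log n)$ already holds for matrices whose characteristic polynomial has $n$ distinct roots in $\Fq$.
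}
\newcommand{\propTrace}{
Let $[A;\epsilon,B]$ be a size-sorted Hessenberg matrix over $\Zp$ with $B$ of size $m$. Assume that $p\nmid m$ and that any two small eigenvalues differ by an element of valuation at least $N$. Then trace shifting gives $v(\epsilon_s)\ge\min(N,\ \phi_s\,v(\epsilon))$ for all $s$. For every $m\ge1$ and every prime $p>m$, there is such a matrix, of size $m+1$ and with all small eigenvalues zero, for which $v(\epsilon_s)=\phi_s$ for all $s$.
}

\begin{document}
\title{The limits of super-linear convergence for eigenvalues over local fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kulkarni and Vaccon compute $N$ digits of a Schur form of a $p$-adic matrix in $O(n^3\log N)$ arithmetic operations, provided it has $n$ distinct eigenvalues in the residue field. We determine how far this logarithmic dependence on $N$ extends, for matrices whose eigenvalues lie in the base field. Our model allows exact field operations, comparisons of absolute values, and reading one digit at a time. For fixed $n\ge2$, the complexity is $\Theta(\log N)$ over $\Qp$. Over a local field of characteristic $p\le n$ it is $\Theta(N)$, so no algorithm in this model converges super-linearly in the worst case. Over such a field we find the leading term of the cost of the eigenvalues, measured in digits: it is $\lfloor n/p\rfloor N$, and it drops to $N$ if the eigenvalues are distinct at precision $N$. We also find the worst-case order of convergence of trace shifting over $\Qp$ at an eigenvalue of multiplicity less than $p$.
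\end{abstract}
\maketitle

\section{Introduction}

An iterative eigenvalue algorithm is judged first by its order of convergence. A linearly convergent method needs about $N$ steps to produce $N$ digits, and a quadratically convergent one needs about $\log N$. Over the complex numbers, Renegar \cite{Ren87} showed that for polynomials of a fixed degree, $\Theta(\log N)$ arithmetic operations are necessary and sufficient to approximate the roots, however they are clustered.

Over $\Qp$, Kulkarni \cite{Kul19} gave a linearly convergent $QR$-algorithm. Kulkarni and Vaccon \cite[\S5.1]{KV20} accelerated it to about $\frac23n^3\log_2N$ operations for $n\times n$ matrices with $n$ distinct eigenvalues in the residue field. To treat a cluster of $m$ eigenvalues, they shift by $\trace(B)/m$, where $B$ is the corresponding block. They remark that the division by $m$ does little harm when $p\mid m$ \cite[\S4.2]{KV20}. One may therefore hope that $O(\log N)$ operations suffice for every cluster, over every local field. We show that the division by $m$ reflects an obstruction which no other shift, and no other arithmetic algorithm, can avoid.

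Let $K$ be a non-archimedean local field with ring of integers $\OO$, uniformizer $\pi$, and residue field $\Fq$ of characteristic $p$. Let $e$ be the valuation of $p$, so that $e=1$ for $\Qp$ and $e=\infty$ for $\Fq((\pi))$. A matrix is \emph{split} if its eigenvalues lie in $K$. A \emph{block Schur form} is a block upper triangular matrix whose diagonal blocks have irreducible characteristic polynomials. We consider three tasks.

\begin{problem}\label{prob: main}
Let $n,N\ge2$ and let $M\in\M_n(\OO)$.
\begin{enumerate}
\item[\textup{(E)}] For split $M$, list the eigenvalues, with multiplicity, with error $O(\pi^N)$.
\item[\textup{(S)}] For split $M$, find $U\in\GL_n(\OO)$ and an upper triangular $T$ with $MU=UT+O(\pi^N)$.
\item[\textup{(B)}] For arbitrary $M$, find $U\in\GL_n(\OO)$ and a block Schur form $T$ with $MU=UT+O(\pi^N)$.
\end{enumerate}
\end{problem}

Task (B) is the problem posed in \cite{KV20}, and the main theorem there solves cases of (E) and (S). Our algorithms, called \emph{programs}, receive $M$ exactly. They may perform exact field operations, compare absolute values, and read residues modulo $\pi$. The \emph{length} of a program counts all of these instructions. Its \emph{cost} is measured in digits: reading a residue counts $1$, a comparison, multiplication or division counts $\log_q2$, and linear operations are free. The cost is at most the length. See Definition~\ref{def: program} for the details. Our main theorem is the following.

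\begin{theorem*}[\ref{thm: A}]
\theoremA
\end{theorem*}

In particular, over $\mathbb{F}_2((\pi))$, any $QR$-iteration that spends a bounded number of instructions per round needs $\Omega(N)$ rounds to triangularize some split $2\times2$ matrix. By part (a), each of $k$ eigenvalues of multiplicity $p$ must be paid for separately. Part (c) says that this additivity disappears as soon as the eigenvalues differ, even in their last digit: to leading order, $k$ clusters then cost as much as one.

The second theorem covers all local fields at once. The ramification index governs the passage from logarithmic to linear complexity.

\begin{theorem*}[\ref{thm: B}]
\theoremB
\end{theorem*}

Thus the factor $\log N$ in the theorem of Kulkarni and Vaccon cannot be removed. It can be retained for all split matrices over $\Qp$, at the price of exact arithmetic and a larger power of $n$. It cannot be retained uniformly over the finite extensions of $\Qp$.

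The bound $\log N$ is the non-archimedean counterpart of Renegar's; see \cite{CG99} for other lower bounds on approximate computation over the reals. The need for $p$-th roots as an extra operation in exact computation is familiar from square-free factorization \cite{GT96}. However, we know of no earlier lower bound for Problem~\ref{prob: main} that grows faster than $\log N$. We obtain the factor $k$ by combining the degree method of Strassen \cite{Str73} and Ben-Or \cite{Ben83} with the observation that, on suitable inputs in characteristic $p$, the error of a program is a locally volume-preserving function of the eigenvalues.

Our upper bounds are assembled from known devices. We follow the tree of roots as in \cite{BLQ13}, and we use Schr\"oder's version of Newton's method on clusters. When $p$ divides the size of a cluster, we pass to a higher Taylor coefficient, as Ax does in \cite{Ax70}. Part (c) uses a Galois resolvent.

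The article is organized as follows. The rest of this section fixes notation and states a sharp form of the convergence estimate of \cite{KV20}. Section~\ref{sec: background} describes the model and the hard inputs. We prove the lower bounds in Section~\ref{sec: lower} and the convergence estimate in Section~\ref{sec: trace}. Section~\ref{sec: upper} gives the algorithms and completes the proofs of both theorems. Section~\ref{sec: scope} discusses their scope.

\subsection{Notation}

The valuation $v$ satisfies $v(\pi)=1$, and $\abs{x}:=q^{-v(x)}$. Both extend to an algebraic closure $\overline K$. The norm $\norm{\cdot}$ of a vector, matrix or polynomial is the largest absolute value of a coefficient, and its valuation is the least valuation of a coefficient. The Haar measure on $K^k$ is normalized by $\vol(\OO^k)=1$.

As in \cite{KV20}, $M\ind{i,j}$ is an entry of $M$ and $\chi_M$ is its characteristic polynomial. We write $\Comp(f)$ for a companion matrix and $\be_i$ for the standard basis vectors. Logarithms are to base $2$ unless marked otherwise. Implied constants are absolute, except that those in $O_n(\cdot)$ depend on $n$.

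\subsection{The iteration subroutine}

A \emph{size-sorted Hessenberg matrix} $[A;\epsilon,B]$ over $\Zp$ has two diagonal blocks, with $A$ invertible and $B$ nilpotent modulo $p$, and the subdiagonal entry $\epsilon$ between them is divisible by $p$. Its \emph{small} eigenvalues are those of positive valuation. Let $m$ be the size of $B$.

\begin{definition}
\emph{Trace shifting} \cite[\S4.4]{KV20} starts from $M_0=[A;\epsilon,B]$ and produces $M_s=[A_s;\epsilon_s,B_s]$ by the rounds
\[
\mu_s:=\trace(B_s)/m,\qquad M_s-\mu_sI=Q_sR_s,\qquad M_{s+1}:=R_sQ_s+\mu_sI.
\]
The factorization is computed by Gaussian elimination on adjacent rows, with pivots of largest absolute value, so that $Q_s\in\GL_n(\Zp)$ and $M_{s+1}$ is Hessenberg.
\end{definition}

Set $\phi_0=\dots=\phi_{m-1}:=1$ and $\phi_s:=\phi_{s-1}+\phi_{s-m}$ for $s\ge m$.

\begin{proposition*}[\ref{prop: trace}]
\propTrace
\end{proposition*}

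Let $\rho_m>1$ satisfy $\rho_m^m=\rho_m^{m-1}+1$. By induction, $\rho_m^{s-m+1}\le\phi_s\le\rho_m^s$. Hence $\log N/\log\rho_m+m$ rounds give $\epsilon_s=O(p^N)$, and for $p>m$ at least $\log N/\log\rho_m$ rounds can be necessary. For a double eigenvalue and odd $p$, the order is the golden ratio. As $m$ grows we have $\log\rho_m\sim(\log m)/m$, which improves the leading term of the estimate $m\lceil\log N\rceil$ of \cite{KV20} by a factor of about $\log m$. Similar recurrences occur for the deferred shifts of van de Geijn \cite{vdG93}; here the delay is caused by a Jordan block.

\section{Background}\label{sec: background}

\subsection{Precision and programs}

\begin{definition}\label{def: program}
Fix $K$, $n$ and $N$. A \emph{program} is a finite rooted tree with an instruction at each inner node. The \emph{operands} available at a node are the entries of $M$, all constants of $K$, and the results obtained earlier on the path. There are three kinds of instructions.
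\begin{enumerate}[(i)]
\item An \emph{operation} computes one of $x+y$, $x-y$, $xy$, $x/y$ exactly. Sums, differences, and multiplications or divisions by a constant are \emph{linear}.
\item A \emph{comparison} has two children and branches on whether $\abs{x}\le\abs{y}$.
\item A \emph{digit test} has $q$ children and branches on the residue of an operand $x\in\OO$.
\end{enumerate}
Each leaf outputs a list of operands. No division by zero may occur on a valid input. The \emph{length} is the largest number of instructions on a path. The \emph{cost} is the largest weight of a path, where digit tests weigh $1$, comparisons and non-linear operations weigh $\log_q2$, and linear operations weigh $0$.
\end{definition}

Any computation on the outcomes of the tests, such as finding roots in $\Fq$ and lifting them, is free. Consider an algorithm that uses these instructions in finite precision and is correct however the unknown digits are filled in. Filling them in with their exact values turns it into a program, so our lower bounds apply to it.

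For a leaf $\ell$, let $s(\ell)$ be the number of non-linear operations on its path, and let $\tau(\ell)$ be the number of comparisons and digit tests.

\begin{lemma}\label{lem: leaves}
Consider a program of cost $C$.
\begin{enumerate}[(a)]
\item We have $\sum_\ell q^{-\tau(\ell)}\le1$ and $\sum_\ell2^{s(\ell)}\le q^C$.
\item Suppose the entries of the input are affine functions of one parameter $a$. Each output at $\ell$ has the form $F(a)/G(a)$, where $F,G$ are polynomials of degree at most $2^{s(\ell)}$ and $G(a)\ne0$ whenever $a$ reaches $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Descend the tree by choosing children uniformly at random, and let $\beta(\ell)$ be the probability of reaching $\ell$. Then $q^{-\tau(\ell)}\le\beta(\ell)$ and $2^{s(\ell)}\le q^C\beta(\ell)$. Summing gives (a).

For (b), keep all operands over a common denominator $G$, initially $1$. Linear operations do not increase the degrees. After multiplying $F_1/G$ by $F_2/G$ we use the denominator $G^2$, and after dividing them we use $GF_2$. In both cases the degrees at most double.
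\end{proof}

The $n$ outputs in (E), or the $n$ diagonal entries of $T$ in (S) and (B), are called the \emph{candidates}. In (S) and (B) we have $T\in\M_n(\OO)$ and $\chi_T\equiv\chi_M\pmod{\pi^N}$. Every root of $\chi_T$ in $K$ comes from a $1\times1$ block, and so is a candidate.

\subsection{Problematic examples}

\begin{example}[A multiple eigenvalue]\label{ex: insep}
In characteristic $p$, the matrix $\Comp(t^p-y^p)$ has the single eigenvalue $y$. Its trace is zero, and every rational function of its entries has derivative zero with respect to $y$.
\end{example}

This example is unstable, since a small perturbation makes the characteristic polynomial irreducible. The next one stays split under perturbation, and it also exists in characteristic zero.

\begin{example}[An Artin--Schreier cluster]\label{ex: AS}
Let $r\ge1$ be an integer with $(p-1)r<e$. Set $\delta:=\pi^r$ and $g(t):=t^p-\delta^{p-1}t$. For $y\in\OO$ and $0<i<p$, we have $v\big(\binom pi y^{p-i}\delta^i\big)\ge e+r>pr$. Therefore
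\begin{equation}\label{eq: AS}
\delta^{-p}\big(g(y+\delta z)-g(y)\big)\equiv z^p-z\pmod{\pi\OO[z]}.
\end{equation}
By Hensel's lemma, $\Comp(g(t)-g(y))$ has $p$ eigenvalues in $\OO$. One of them is $y$, and any two are at distance exactly $\abs{\delta}$.
\end{example}

\begin{example}[Two clusters from one number]
Take $q=4$ and $K=\mathbb{F}_4((\pi))$ in Example~\ref{ex: AS}, and let $a_i=g(y_i)$ for $i=1,2$. If $c^2+c=1$ and $\theta:=y_1+cy_2$, then
\[
g(\theta)=a_1+c^2a_2+\delta y_2.
\]
So $\theta$ determines both $y_1$ and $y_2$ by field operations. This is the mechanism behind Theorem~\ref{thm: A}(c). It breaks down when $\delta=0$.
\end{example}

\section{Lower bounds}\label{sec: lower}

\subsection{Simple eigenvalues}

\begin{lemma}\label{lem: small values}
Let $P\in\OO[t]$ have norm $1$ and degree at most $d$, where $d\ge1$. Then the set of $y\in\OO$ with $\abs{P(y)}\le q^{-N}$ has volume at most $2q^{-N/(2d)}$.
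\end{lemma}

\begin{proof}
Let $\alpha\in\overline K$ and let $y_0$ be a point of $\OO$ closest to $\alpha$. Then $\abs{y-\alpha}\ge\abs{y-y_0}$ on $\OO$, so
\[
\int_\OO\abs{y-\alpha}^{-1/2}dy\le\int_\OO\abs{y}^{-1/2}dy=1+q^{-1/2}<2.
\]
For $y\in\OO$ we have $\abs{P(y)}=\prod\abs{y-\alpha}$, the product running over the roots with $\abs{\alpha}\le1$. Hence $\abs{P(y)}^{-1/(2d)}$ is the geometric mean of $d$ numbers, each equal to $1$ or to some $\abs{y-\alpha}^{-1/2}$. It is bounded by their arithmetic mean, so its integral is at most $2$. Now apply Markov's inequality.
\end{proof}

\begin{proposition}\label{prop: log}
A program for \textup{(E)}, \textup{(S)} or \textup{(B)} has length at least $\log N-3-\log(2+\log n)$. If $n\le q$, this remains true for inputs with $n$ distinct eigenvalues in $\Fq$.
\end{proposition}

\begin{proof}
For $y\in\pi\OO$, set $a:=y^2-y$ and $M:=\Comp(t^2-t-a)\oplus D$, where $D$ is a fixed diagonal matrix of units. The first block has eigenvalues $y$ and $1-y$. If $n\le q$, we choose $D$ so that all $n$ eigenvalues are distinct modulo $\pi$. Some candidate is congruent to $y$ modulo $\pi^N$. For (S) and (B), this follows by applying Hensel's lemma to $\chi_T$.

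Fix a leaf reached by one of these inputs, and a candidate $F(a)/G(a)$ there. Scale so that $\max(\norm F,\norm G)=1$, and set
\[
P(t):=F(t^2-t)-t\,G(t^2-t).
\]
Modulo $\pi$, the first term is zero or has even degree, and the second is zero or has odd degree. They are not both zero, so $\norm P=1$. Also $\deg P\le2^{s(\ell)+2}$. If $y$ reaches the leaf and this candidate is congruent to $y$, then $\abs{P(y)}\le q^{-N}$. Lemma~\ref{lem: small values} gives
\[
q^{-1}=\vol(\pi\OO)\le\sum_\ell2n\,q^{-N/2^{s(\ell)+3}}.
\]
By Lemma~\ref{lem: leaves}(a), the term of some leaf is at least $q^{-1-\tau(\ell)}$. For that leaf,
\[
N\le2^{s(\ell)+3}\big(\tau(\ell)+2+\log n\big)\le2^{s(\ell)+\tau(\ell)+3}(2+\log n).\qedhere
\]
\end{proof}

\subsection{One cluster}

In the previous proof, a rational function of degree $O(N)$ could have served all $y$ at once. For the matrices of Example~\ref{ex: AS}, the error must have a separate zero near each $y$ that is served.

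\begin{proposition}\label{prop: AS}
Let $n\ge p$ and let $r\ge1$ be an integer with $(p-1)r<e$. Consider a program for \textup{(E)} with $r<N$, or for \textup{(S)} or \textup{(B)} with $pr<N$. Its cost is at least
\[
r-1-\log\big(n(p+1)\big).
\]
If $N\ge n$, this remains true for split inputs whose eigenvalues are distinct modulo $\pi^N$.
\end{proposition}

\begin{proof}
Use the notation of Example~\ref{ex: AS}. Let $y$ run over $q^{r-1}$ representatives of $\pi\OO/\pi^r\OO$. Set $a:=g(y)$ and $M:=\Comp(g(t)-a)\oplus D$, where $D$ is a fixed diagonal matrix of units. If $N\ge n$, we take these units distinct modulo $\pi^N$, and then all eigenvalues are distinct modulo $\pi^N$.

Some candidate lies in $y+\delta\OO$. This is clear for (E). For (S) and (B), the inequality $pr<N$ and \eqref{eq: AS} show that $\delta^{-p}\chi_T(y+\delta z)$ lies in $\OO[z]$ and reduces to a non-zero multiple of $z^p-z$. So $\chi_T$ has a root in $y+\delta\OO$ by Hensel's lemma.

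Write this candidate as $F(a)/G(a)$, and set
\[
P(t):=F(g(t))-t\,G(g(t)).
\]
The polynomial $P$ depends only on the leaf $\ell$ and the position of the candidate, and its degree is at most $(p+1)2^{s(\ell)}$. Choose $y'$ with $g(y')=g(y)$ and $\abs{y'-y}=\abs\delta$. Then $P(y')-P(y)=(y-y')G(a)\neq0$. Thus $P\ne0$, and
\begin{equation}\label{eq: jump}
\abs{P(y')-P(y)}=\abs{\delta}\abs{G(a)}\ge\abs{P(y)}.
\end{equation}
Suppose every root $\alpha\in\overline K$ of $P$ had $\abs{y-\alpha}>\abs\delta$. Then
\[
\frac{P(y')}{P(y)}=\prod_\alpha\Big(1+\frac{y'-y}{y-\alpha}\Big)
\]
would be at distance less than $1$ from $1$, contradicting \eqref{eq: jump}. So $P$ has a root in the closed disc of radius $\abs\delta$ around $y$.

These discs are disjoint for different $y$. Counting roots over all leaves and candidates, we get
\[
q^{r-1}\le\sum_\ell n(p+1)2^{s(\ell)}\le n(p+1)q^C.\qedhere
\]
\end{proof}

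\subsection{Many multiple eigenvalues}

In this subsection $K=\Fq((\pi))$. For $y\in K^k$ we write $y^p:=(y_1^p,\dots,y_k^p)$. The following lemma is a direct sum theorem for approximate $p$-th roots.

\begin{lemma}\label{lem: volume}
Let $F=(F_1,\dots,F_k)$ be computed from $x_1,\dots,x_k$ and constants by a sequence of operations, $s$ of which are non-linear. Let $\Omega$ be the set of $y\in\OO^k$ for which no division by zero occurs at $x=y^p$. Then for every integer $r\ge0$,
\[
\vol\big\{y\in\Omega:\ F(y^p)=y+O(\pi^r)\big\}\le p^k\,2^s\,q^{-rk}.
\]
\end{lemma}

\begin{proof}
Define $\Phi(y):=y-F(y^p)$ on the open set $\Omega$. The set in the statement is $Z:=\Phi^{-1}(\pi^r\OO^k)$, which is open.

We first show that $\Phi$ locally preserves volume. The map $F$ is locally Lipschitz where it is defined, and $\norm{y^p-y'^p}=\norm{y-y'}^p$. So on a small enough ball around any point of $\Omega$, we have $\norm{F(y^p)-F(y'^p)}<\norm{y-y'}$ for $y\neq y'$. On such a ball $\Phi$ is an isometry. An isometry of a compact metric space into itself is surjective, so after a translation we see that the image is a full ball of the same radius. Writing $Z$ as a countable disjoint union of such balls, we obtain
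\begin{equation}\label{eq: change}
\vol(Z)=\int_{\pi^r\OO^k}\#\Phi^{-1}(z)\,dz.
\end{equation}

Next we bound the fibres. Introduce an unknown $u_j$ for the result of the $j$-th non-linear operation. Its operands are affine functions $L_j,L_j'$ of $x,u_1,\dots,u_{j-1}$, and each $F_i$ is an affine function $L_i''$ of $x,u$. A point of $\Phi^{-1}(z)$ gives a solution $(x,u,y)$ of the $2k+s$ equations
\begin{align*}
x_i-y_i^p&=0 &&(1\le i\le k),\\
u_j-L_jL_j'=0\quad\text{or}\quad u_jL_j'-L_j&=0 &&(1\le j\le s),\\
y_i-L_i''-z_i&=0 &&(1\le i\le k).
\end{align*}
Order the unknowns as $x,u,y$. Since $y_i^p$ has derivative zero, the Jacobian matrix is lower triangular. Each diagonal entry is $1$ or a divisor $L_j'$, which is non-zero because $y\in\Omega$. Hence our solution is an isolated point of the solution set over $\overline K$. By B\'ezout's inequality \cite[Example~12.3.1]{Ful98}, the number of isolated solutions of a polynomial system is at most the product of the degrees. Thus $\#\Phi^{-1}(z)\le p^k2^s$, and \eqref{eq: change} concludes the proof.
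\end{proof}

\begin{proposition}\label{prop: direct sum}
Let $n\ge p$, $k:=\lfloor n/p\rfloor$ and $h:=\lceil\log n\rceil$. A program for \textup{(E)} has cost at least $k(N-3h)$. If $N\ge nh$, a program for \textup{(S)} has cost at least $k(\lceil N/p\rceil-3h)$.
\end{proposition}

\begin{proof}
Choose $b_1,\dots,b_k\in\OO$ that are non-zero and distinct modulo $\pi^h$. For $y\in Y:=\prod_i(b_i+\pi^h\OO)$, consider the split matrix
\[
M:=\Comp(t^p-y_1^p)\oplus\dots\oplus\Comp(t^p-y_k^p)\oplus0\oplus\dots\oplus0,
\]
with $n-kp$ zero blocks of size one. Set $r:=N$ for (E) and $r:=\lceil N/p\rceil$ for (S). We claim that each $y_i$ is congruent modulo $\pi^r$ to a candidate.

Only (S) requires an argument. Since $\chi_T(y_i)\equiv0\pmod{\pi^N}$, some diagonal entry $\mu$ of $T$ has $v(\mu-y_i)\ge N/n\ge h$. As $T-\mu I$ is singular, there is a vector $\xi$ of norm $1$ with $(M-\mu I)\xi=O(\pi^N)$. The part of $\xi$ belonging to some block $M'$ has norm $1$, and multiplying by the adjugate gives $v(\det(M'-\mu I))\ge N$. For every block except the $i$-th, this valuation is less than $ph\le N$. So $M'$ is the $i$-th block and $p\,v(\mu-y_i)\ge N$, as claimed.

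The entries of $M$ are affine functions of $y^p$. By the claim, $Y$ is covered by sets as in Lemma~\ref{lem: volume}, one for each leaf and each of the $n^k$ choices of candidates. Therefore
\[
q^{-hk}=\vol(Y)\le\sum_\ell n^kp^k2^{s(\ell)}q^{-rk}\le(np)^kq^{C-rk}.
\]
Since $np\le q^{2h}$, we get $C\ge k(r-3h)$.
\end{proof}

\section{The order of the $QR$-iteration}\label{sec: trace}

In this section $K=\Qp$. We use the identity $\phi_s=1+\phi_0+\dots+\phi_{s-m}$, in which the sum of the $\phi_j$ is empty for $s<m$.

\subsection{Trace shifting}

\begin{proposition}\label{prop: trace}
\propTrace
\end{proposition}

\begin{proof}
Write $M:=M_0$. By Hensel's lemma, $\Zp^n=V_{\mathrm{big}}\oplus V_{\mathrm{small}}$, where $M$ acts on the first summand by an invertible map $L$ and on the second by a map $S$ that is nilpotent modulo $p$. Set $\mathcal Q_s:=Q_0\cdots Q_{s-1}$, and let $W_s$ be the span of its first $n-m$ columns. Then
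\begin{equation}\label{eq: QR}
M_s=\mathcal Q_s^{-1}M\mathcal Q_s,\qquad(M-\mu_sI)\mathcal Q_s=\mathcal Q_{s+1}R_s.
\end{equation}

The module $W_0$ is the graph of a map $X_0\colon V_{\mathrm{big}}\to V_{\mathrm{small}}$ divisible by $p$. Suppose that $W_s$ is the graph of such a map $X_s$. Then $M_s$ is size-sorted, so $p\mid\mu_s$, and $(M-\mu_sI)W_s$ is the graph of
\begin{equation}\label{eq: graph}
X_{s+1}:=(S-\mu_sI)X_s(L-\mu_sI)^{-1}.
\end{equation}
This graph is a direct summand of rank $n-m$, and it lies in $W_{s+1}$ by \eqref{eq: QR}. So it equals $W_{s+1}$, and the description holds for all $s$.

The map $W_s\to\Zp^n/W_s$ induced by $M$ is represented both by the lower left block of $M_s$ and by $SX_s-X_sL$. The operator $X\mapsto SX-XL$ is invertible modulo $p$, so $v(\epsilon_s)=v(X_s)$. Modulo $\epsilon_s$ we thus have $W_s=V_{\mathrm{big}}$, and $B_s$ is similar to $S$. With $\lambda:=\trace(S)/m$ and $d_s:=\mu_s-\lambda$, it follows that
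\begin{equation}\label{eq: shift}
v(d_s)\ge v(\epsilon_s).
\end{equation}

The eigenvalues of $J:=S-\lambda I$ have valuation at least $N$, so $J^m\equiv0\pmod{p^N}$ by the Cayley--Hamilton theorem. By \eqref{eq: graph},
\[
v(\epsilon_s)\ge v(\epsilon)+v\Big(\prod_{j<s}(J-d_jI)\Big).
\]
Expand the product. Every term that survives modulo $p^N$ contains at least $s-m+1$ factors $d_j$ with distinct indices. By induction, \eqref{eq: shift}, and the monotonicity of $(\phi_j)$, the product has valuation at least $\min\big(N,(\phi_0+\dots+\phi_{s-m})v(\epsilon)\big)$. This proves the first assertion.

For the second, let $J_0$ be the $m\times m$ matrix with ones on the subdiagonal and zeros elsewhere, let $\mathbf 1$ be the row of $m$ ones, and set
\[
M':=\begin{bmatrix}1&\mathbf 1\\0&J_0\end{bmatrix},\qquad E:=I+p\,\be_2\be_1^{\mathsf T}.
\]
We have $E^{-1}M'E\equiv M'\pmod p$, and the part of its first column below the diagonal has valuation $1$. The standard Hessenberg reduction conjugates it by a matrix in $1\oplus\GL_m(\Zp)$. The result is a size-sorted Hessenberg matrix $M$ with $v(\epsilon)=1$ and $\chi_M=(t-1)t^m$. For every polynomial $g$,
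\begin{equation}\label{eq: moments}
\be_1^{\mathsf T}g(M)\be_1=\be_1^{\mathsf T}g(M')(\be_1+p\,\be_2).
\end{equation}

In each round the $(1,1)$ entry is a unit and $\epsilon_s$ is not, so the elimination leaves the first row alone. Hence $\mathcal Q_s$ and its inverse have first row $\be_1^{\mathsf T}$. Put $g_s:=\prod_{j<s}(t-\mu_j)$. By \eqref{eq: QR}, $\mathcal Q_s\be_1=g_s(M)\be_1/u_s$, where $u_s:=\be_1^{\mathsf T}g_s(M)\be_1\equiv1\pmod p$. Since $\trace(M)=1$ and $\be_1^{\mathsf T}(M'-I)=(0,\mathbf 1)$, equation \eqref{eq: moments} gives
\[
m\mu_s=1-M_s\ind{1,1}=-u_s^{-1}\,\be_1^{\mathsf T}(M-I)g_s(M)\be_1=-p\,u_s^{-1}c_s,
\]
where $c_s$ is the sum of the coefficients of $g_s$ in degrees less than $m$.

We show by induction that $v(\mu_s)=\phi_s$. For $s<m$ we have $c_s=g_s(1)\equiv1\pmod p$, so $\mu_s\equiv-p/m\pmod{p^2}$. Let $s\ge m$ and $i:=s-m+1$. Then $c_s$ is the sum of $\prod_{j\in\mathcal I}(-\mu_j)$ over the subsets $\mathcal I\subseteq\{0,\dots,s-1\}$ with at least $i$ elements. The least valuation of a term is $\phi_0+\dots+\phi_{i-1}$. If $i\ge m$, exactly one term attains it. If $i<m$, it is attained by $\binom mi$ terms with the same leading digit, and these do not cancel because $p>m$. In both cases $v(\mu_s)=1+\phi_0+\dots+\phi_{s-m}=\phi_s$.

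Here $\lambda=0$, and the first assertion holds for every $N$. Together with \eqref{eq: shift}, this gives $\phi_s=v(\mu_s)\ge v(\epsilon_s)\ge\phi_s$.
\end{proof}

\section{The main algorithms}\label{sec: upper}

Characteristic polynomials and Smith normal forms, with their transformation matrices, take polynomially many instructions. For the latter, use Gaussian elimination with full pivoting \cite[\S2.1]{KV20}.

\subsection{Following the clusters}

Let $f\in\OO[t]$ be monic of degree $d\ge2$. If $f$ splits over $K$, a \emph{cluster of level $j$} is the multiset of all roots in a ball $c+\pi^j\OO$, provided it is non-empty. We call $c$ a \emph{centre of level $j$}.

\begin{lemma}[Single step]\label{lem: step}
Given $c\in\OO$ and $j\ge0$, a program can count the roots $\alpha\in\overline K$ of $f$ with $v(\alpha-c)\ge j$ in $d^{O(1)}$ instructions. If $f$ splits, it also obtains the size and a centre of each cluster of level $j+1$ among them.
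\end{lemma}

\begin{proof}
Divide $f(c+\pi^jt)$ by a coefficient of largest absolute value, and apply a digit test to each coefficient. The reduction is a non-zero multiple of $\prod\big(t-\overline{\pi^{-j}(\alpha-c)}\big)$, taken over the roots in question.
\end{proof}

\begin{lemma}\label{lem: coefficients}
Suppose that $f$ splits and that the same roots $\lambda_1,\dots,\lambda_m$ form a cluster of every level in $[j_0,j_1]$. Let $c$ be a centre of level $j$, where $j_0\le j<j_1$. Write $f(c+t)=\sum a_it^i$, $u:=\lambda_1-c$, and $\gamma:=\min(j_1-j,\ j-j_0+1)$. Then $a_m\ne0$, and for $1\le i\le m$,
\[
(-1)^i\,\frac{a_{m-i}}{a_m}\equiv\binom mi u^i\pmod{\pi^{ij+\gamma}}.
\]
\end{lemma}

\begin{proof}
Up to a non-zero constant, $f(c+\pi^jt)$ equals
\[
\prod_{l\le m}\Big(t-\frac{\lambda_l-c}{\pi^j}\Big)\cdot\prod_{l>m}\Big(1-\frac{\pi^jt}{\lambda_l-c}\Big).
\]
The first product is congruent to $(t-\pi^{-j}u)^m$ modulo $\pi^{j_1-j}$. For $l>m$ we have $v(\lambda_l-c)\le j_0-1$, so the second is congruent to $1$ modulo $\pi^{j-j_0+1}$. As $\gamma\ge1$, the coefficient of $t^m$ is a unit. Divide the coefficient of $t^{m-i}$ by it.
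\end{proof}

\begin{proposition}\label{prop: roots}
Assume that $f$ splits. Set $w:=\min(e,N)$ if $d\ge p$, and $w:=0$ otherwise.
\begin{enumerate}[(a)]
\item A program of length $d^{O(1)}(\log N+w)$ lists the roots of $f$ with error $O(\pi^N)$.
\item In characteristic $p$, its cost is at most $\lfloor d/p\rfloor N+d^{O(1)}\log N$.
\item In characteristic $p$, if the roots are distinct modulo $\pi^{N'}$, then one root can be found with error $O(\pi^N)$ at cost at most $N'+d^{O(1)}\log N$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first locate the levels at which clusters divide. Let
\[
\Delta_f(t):=\prod_{l,l'}(t-\lambda_l+\lambda_{l'}),
\]
which is the characteristic polynomial of $\Comp(f)\otimes I-I\otimes\Comp(f)$. Lemma~\ref{lem: step} counts its roots of valuation at least $j$. This count is monotone in $j$, so bisection finds all values $v(\lambda_l-\lambda_{l'})<N$ in $d^{O(1)}\log N$ instructions.

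Start from the centre $0$ of level $0$. At each of these at most $d^2$ values $j$, we pass from level $j$ to level $j+1$ by single steps. It remains to carry a centre of a cluster of size $m$ across an interval $[j_0,j_1]$ as in Lemma~\ref{lem: coefficients}. There are $d^{O(1)}$ such crossings.

\emph{Suppose $m\ne0$ in $K$}, and set $h:=v(m)$. If $j_1-j_0\le2h$, use single steps. Otherwise, use $h$ single steps to reach level $j_0+h$. By Lemma~\ref{lem: coefficients} with $i=1$, the number $c-a_{m-1}/(ma_m)$ is a centre of level $\min(j_1,2j-j_0+1)-h$. Repeating this update doubles $j-j_0+1-h$ until $j=j_1-h$. Finish with $h$ single steps. We have used $O(\log N)$ updates and at most $\min(2h,N)$ single steps. Here $h=0$ if $d<p$ or if $K$ has characteristic $p$, and $h\le e\log d$ otherwise.

\emph{Suppose $m=0$ in $K$.} Then $K=\Fq((\pi))$. Let $\kappa$ be the largest power of $p$ dividing $m$, so that $\binom m\kappa\equiv m/\kappa\not\equiv0\pmod p$. Write $u=\sum_{l\ge j}u_l\pi^l$ with $u_l\in\Fq$. By Lemma~\ref{lem: coefficients} with $i=\kappa$, we can compute in $d^{O(1)}$ instructions a number
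\[
z\equiv u^\kappa=\sum_{l\ge j}u_l^\kappa\pi^{\kappa l}\pmod{\pi^{\kappa j+\gamma}}.
\]
A digit test on $\pi^{-\kappa j}z$ reveals $u_j$. Subtract the constant $u_j^\kappa\pi^{\kappa j}$ from $z$, add $u_j\pi^j$ to $c$, and continue in the same way with each $l$ such that $\kappa(l-j)<\gamma$. This pass advances $\lceil\gamma/\kappa\rceil$ levels, using one digit test and three linear operations per level. Each pass multiplies $j-j_0+1$ by at least $1+1/\kappa$, or multiplies $j_1-j$ by at most $1-1/\kappa$. So $O(\kappa\log N)$ passes cross the interval. This case occurs only when $w=N$, and (a) follows.

In characteristic $p$, everything except the digit tests within the passes costs $d^{O(1)}\log N$. Each of those tests advances a cluster of size at least $p$ by one level. There are at most $\lfloor d/p\rfloor$ such clusters of each level, which gives (b). For (c), follow only one cluster of each level. From level $N'$ onward it has size one.
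\end{proof}

\subsection{Distinct eigenvalues}

\begin{proposition}\label{prop: resolvent}
In characteristic $p$, task \textup{(E)} for matrices whose eigenvalues are distinct modulo $\pi^N$ can be solved at cost at most $N+O_n(\log N)$.
\end{proposition}

\begin{proof}
Set $d:=n!$, $h:=\lceil2\log d\rceil$ and $N':=N+h$. Fix a set $\Gamma\subset\OO$ of $d^2$ elements that are distinct modulo $\pi^h$. For $c\in\Gamma^n$ and a permutation $\sigma$, define
\[
\theta_\sigma:=\sum_ic_i\lambda_{\sigma(i)},\qquad f(t):=\prod_\sigma(t-\theta_\sigma),\qquad H_i(t):=\sum_\sigma\lambda_{\sigma(i)}\prod_{\sigma'\ne\sigma}(t-\theta_{\sigma'}).
\]
The coefficients of $f$ and $H_i$ are symmetric in the eigenvalues. So they are integer polynomials in $c$ and the coefficients of $\chi_M$, and take $O_n(1)$ instructions to compute.

Let $\sigma\neq\sigma'$ and pick $i$ with $\sigma(i)\ne\sigma'(i)$. Changing $c_i$ within $\Gamma$ changes $\theta_\sigma-\theta_{\sigma'}$ by an element of valuation less than $N'$. Hence $\theta_\sigma\equiv\theta_{\sigma'}\pmod{\pi^{N'}}$ for at most a fraction $d^{-2}$ of the vectors $c$. There are fewer than $d^2$ pairs, so for some $c$ the roots of $f$ are distinct modulo $\pi^{N'}$. We find such a $c$ in $O_n(1)$ instructions, by testing whether $\Delta_f$ has exactly $d$ roots of valuation at least $N'$.

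By Proposition~\ref{prop: roots}(c), at cost $N'+O_n(\log N)$ we obtain $\theta\equiv\theta_\sigma\pmod{\pi^{(d+1)N'}}$ for some $\sigma$. We have $v(f'(\theta))=v(f'(\theta_\sigma))\le dN'$. The polynomial $H_i-\lambda_{\sigma(i)}f'$ lies in $\OO[t]$ and vanishes at $\theta_\sigma$. Therefore $H_i(\theta)/f'(\theta)=\lambda_{\sigma(i)}+O(\pi^{N'})$ for every $i$.
\end{proof}

\subsection{From eigenvalues to a Schur form}

Deflating an approximate eigenvalue can move the remaining eigenvalues out of $K$. We therefore work with a condition that tolerates this.

\begin{proposition}\label{prop: Schur}
Given a split matrix $M$ and a solution $c_1,\dots,c_n$ of \textup{(E)}, a program can solve \textup{(S)} with $n^{O(1)}\log N$ further instructions.
\end{proposition}

\begin{proof}
Call a square matrix $X$ over $\OO$ of size $d\le n$ \emph{admissible} if each eigenvalue $\alpha\in\overline K$ satisfies $v(\alpha-c_i)\ge N$ for some $i$. If $X$ is admissible and $X'\equiv X\pmod{\pi^{nN}}$, then $X'$ is admissible. Indeed, an eigenvalue $\alpha'$ of $X'$ has $v(\chi_X(\alpha'))\ge nN$, so $v(\alpha'-\alpha)\ge N$ for some eigenvalue $\alpha$ of $X$.

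We triangularize an admissible $X$ modulo $\pi^N$ by recursion on $d$, starting with $X=M$. There is nothing to do if $d=1$. Otherwise, use Lemma~\ref{lem: step} to select $c=c_i$ such that $v(\alpha-c)\ge N$ for some eigenvalue $\alpha$, and to decide whether this holds for all of them. In the Smith forms below, $\Sigma$ has diagonal entries $\sigma_1,\dots,\sigma_d$ of non-decreasing valuation.

\emph{Suppose it holds for all eigenvalues.} Then $Y:=\pi^{-N}(X-cI)$ has its characteristic polynomial in $\OO[t]$, so it preserves the lattice $\Lambda:=\sum_{l<d}Y^l\OO^d$. A Smith form of $[I\ Y\ \cdots\ Y^{d-1}]$ gives $\Lambda=U\Sigma\OO^d$ with $U\in\GL_d(\OO)$. As $\Sigma^{-1}U^{-1}YU\Sigma$ is integral, we have $(U^{-1}YU)\ind{a,b}\in(\sigma_a/\sigma_b)\OO\subseteq\OO$ for $a\ge b$. Hence $U^{-1}XU$ is upper triangular modulo $\pi^N$.

\emph{Suppose it fails for an eigenvalue $\beta$.} By admissibility, $v(\beta-c)=v(c_l-c)\le N-1$ for some $l$. Compute $Z:=(X-cI)^{n^2N}$ by repeated squaring, and a Smith form $Z=U\Sigma V$. Every eigenvalue of $Z$ has valuation between $v(\sigma_1)$ and $v(\sigma_d)$. Thus $\sigma_1\ne0$ and $v(\sigma_d)-v(\sigma_1)\ge n^2N$. By comparisons, find $j$ with $\sigma_j\ne0$ and $v(\sigma_{j+1})-v(\sigma_j)\ge nN$. Since $X$ commutes with $Z$,
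\[
(U^{-1}XU)\,\Sigma=\Sigma\,(VXV^{-1}).
\]
So $(U^{-1}XU)\ind{a,b}\in\pi^{nN}\OO$ whenever $a>j\ge b$. Replace these entries by zero. The two diagonal blocks are then admissible, and we treat them recursively.

There are fewer than $2n$ calls, each of $n^{O(1)}\log N$ instructions. Let $U$ be the product of all the changes of basis, and let $T$ be the upper triangular part of $U^{-1}MU$.
\end{proof}

\subsection{Proof of the main theorems}

\begin{theorem}\label{thm: A}
\theoremA
\end{theorem}

\begin{proof}
The lower bounds in (a) and (b) are Proposition~\ref{prop: direct sum}; the one in (b) is vacuous when $N<n\lceil\log n\rceil$. For the upper bounds, apply Proposition~\ref{prop: roots}(b) to $\chi_M$, and then Proposition~\ref{prop: Schur}. In (c), the upper bound is Proposition~\ref{prop: resolvent}. For the lower bound we may assume $N\ge n$, and we take $r=N-1$ in Proposition~\ref{prop: AS}.
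\end{proof}

\begin{theorem}\label{thm: B}
\theoremB
\end{theorem}

\begin{proof}
The upper bound follows from Propositions~\ref{prop: roots}(a) and~\ref{prop: Schur}. The logarithmic lower bounds are Proposition~\ref{prop: log}. The bound $w/p-O(\log n)$ is vacuous if $w\le p$. Otherwise $r:=\lceil w/p\rceil-1$ satisfies $r\ge1$ and $pr<\min(e,N)$, so Proposition~\ref{prop: AS} applies.
\end{proof}

\section{Practicality and open questions}\label{sec: scope}

Like the estimates of \cite{KV20}, our bounds count operations in $K$. They are not bounds on bit complexity, and they do not cover instructions that truncate or rearrange many digits at once. With direct access to the digits, a $p$-th root of a power series is easy to extract, and roots over $\Fq[[\pi]]$ can be found in quasi-linear time by the algorithm of Neiger, Rosenkilde and Schost \cite{NRS17}. Theorem~\ref{thm: A} shows that some operation beyond those of Definition~\ref{def: program} is indispensable for super-linear convergence in characteristic $p\le n$. The linear lower bounds also do not concern the \emph{weak} block Schur forms of \cite{KV20}, which leave clusters undivided.

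The programs of Section~\ref{sec: upper} serve to measure the sharpness of the lower bounds. We have analysed them only for exact input and exact arithmetic, and the overhead in Proposition~\ref{prop: resolvent} grows at least as fast as $n!$.

Two gaps remain. The bounds for Schur forms in Theorem~\ref{thm: A}(b) differ by a factor $p$ in the leading term. Over $\Qp$, our lower bound has the right order in $N$, but it does not determine how the coefficient of $\log N$ grows with $n$.

\end{document}
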